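# How well diffusive coupling can protect a spatial mean from noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabareau, Slotine and Pham showed that the spatial mean of $n$ noisy nonlinear systems, coupled all-to-all with strength $k$, follows the noise-free trajectory up to an error of order $n^{-1/2}+k^{-1}$. We ask how far a better network can reduce this error. We allow all linear diffusive networks in which a unit sends and receives a total absolute weight of order at most $k$. The units start from a common point, and we take the worst case over contracting, time-varying dynamics with $s\ge2$ bounded derivatives. For balanced networks, and for excitatory ones, we prove that the known bound is sharp. For general networks it is not. Every network has an error of order at least
$$
n^{-1/2}+\big(k\log(2+n/k^s)\big)^{-s/2}+k^{-2},
$$
and an explicit network with inhibitory links attains this order. It does so for all $n$ and $k$ when $s\ge4$, and for $n$ at most polynomial in $k$ when $s=2,3$. The coupling needed for an error $O(n^{-1/2})$ is therefore of order exactly $n^{1/\min(s,4)}$. At fixed times, the construction also lowers the coupling needed by FitzHugh-Nagumo oscillators to $n^{1/4}$.

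## Author Summary

Averaging many noisy cells removes random fluctuations, but if the cells are nonlinear it leaves a systematic bias. Synchronization reduces this bias by keeping the cells close together. We show that a network can also subtract it. A loosely coupled group of cells has a larger bias than a tightly coupled one, and an inhibitory link between the two can cancel the leading term without any knowledge of the cells' dynamics. We also prove limits on what this, or any other linear diffusive wiring, can achieve.

## Introduction

Coupled cells can be more precise than isolated ones, typically by a factor $\sqrt n$ [2, 3]. Tabareau, Slotine and Pham [1] analysed this effect for nonlinear dynamics and noise of any intensity. They assumed a *balanced* network, in which incoming and outgoing weights have equal sums at each unit. Their bound on the impact of noise on the spatial mean has two terms. One is the averaged noise $\sigma/\sqrt n$. The other is the curvature of the dynamics times the dispersion of the units, and is of order $\sigma^2/k$ for all-to-all coupling. The bound thus gives the square-root law once $k$ is of order $\sqrt n$.

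Later work examined both ingredients. For linear or linearized networks, imbalance can only increase the long-time collective fluctuations [4, 5]. The dispersion has been related to the Laplacian spectrum [6], with upper and lower bounds for a saturated gradient system on symmetric networks [7]. In an infinite, strongly coupled all-to-all population, the mean follows to first order a Gaussian average of the vector field [8]. These results suggest that all-to-all coupling is the best use of a given coupling strength. To our knowledge, however, the nonlinear error of the mean has not been optimized over networks.

In this article we carry out that optimization. We find that all-to-all coupling can be beaten in order of magnitude, and that this requires giving up both balance and purely excitatory weights.

Our network performs Richardson extrapolation in the noise variance. This idea is familiar from simulation-extrapolation in statistics [9] and zero-noise extrapolation in quantum computing [10]. Here it is carried out in closed loop by the noisy units themselves. The logarithm in our rate has the same origin as in Gaussian deconvolution [11, 12, 13]. The lower bounds of that theory concern independent samples, whereas our units interact through an arbitrary matrix, which may amplify small signals or be unstable. We deal with this by showing that a phase shift in the nonlinearity of one unit is equivalent to a deterministic shift of the noise.

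## Results

### General analytical result

We use the model of [1],
$$
dx_i=\Big(f(x_i,t)+\sum_{j\ne i}K_{ji}(x_j-x_i)\Big)dt+\sigma\,dW_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $x_i\in\mathbb R^d$, $\sigma>0$, the $W_i$ are independent standard Wiener processes, and the $K_{ji}$ are constant real matrices. For the stacked state $X\in\mathbb R^{nd}$, write the coupling term as $-LX$. Let $x^\bullet=\frac1n\sum_ix_i$ be the spatial mean, and let $\xi$ solve $\dot\xi=f(\xi,t)$.

Fix an integer $s\ge2$ and a number $H>0$. We make four assumptions.

**(A1)** Every row and every column of $L$ has absolute sum at most $k$, where $k\ge2$. For scalar weights this bounds, up to a factor 2, the total absolute weight that a unit sends or receives.

**(A2)** The map $f$ is measurable in $t$ and $C^s$ in $x$, with $f(0,\cdot)$ locally bounded and $\|D^jf\|\le H$ for $2\le j\le s$. The case $s=2$ corresponds to the curvature hypothesis of [1].

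**(A3)** The dynamics is Lipschitz and contracting: $\|Df\|\le3$ and $u^TDf\,u\le-|u|^2$ for all $u$. This is a quantitative form of the robustness hypothesis of [1]; see also [14].

**(A4)** All units and $\xi$ start at the same point, which we take to be $0$.

Neither balance nor synchronization is assumed. The error of a network at time $T$ is
$$
\mathcal E(L,T)=\sup_f\big(\mathbb E|x^\bullet(T)-\xi(T)|^2\big)^{1/2},
$$
where $f$ ranges over all dynamics satisfying (A2) and (A3). Put
$$
\mathcal R(n,k)=\frac1{\sqrt n}+\frac1{\big(k\log(2+n/k^s)\big)^{s/2}}+\frac1{k^2}.
$$
A network is *balanced* if $\sum_jK_{ji}=\sum_jK_{ij}$ for all $i$. It is *excitatory* if every $K_{ji}$ is a nonnegative multiple of the identity.

**Theorem 1.** *There is a constant $C=C(d,s,\sigma,H)$ such that the following hold for all $n\ge1$, $k\ge2$ and $T\ge1$.*

*(a) Every network satisfying (A1) has $\mathcal E(L,T)\ge\mathcal R(n,k)/C$.*

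*(b) If the network is also balanced or excitatory, then $\mathcal E(L,T)\ge(n^{-1/2}+k^{-1})/C$.*

*(c) There is a network satisfying (A1), with scalar weights independent of $T$, for which $\mathcal E(L,T)\le C\,\mathcal R(n,k)$ if $s\ge4$. If $s=2$ or $3$, the same holds whenever $n\le k^\alpha$, with a constant that also depends on $\alpha\ge1$.*

Part (b) shows that the all-to-all bound of [1] cannot be improved under the balance hypothesis, however smooth the dynamics. Parts (a) and (c) show what is gained without that hypothesis.

| Networks | Smoothness | Order of the best error for $k^5\le n\le k^\alpha$ | Order of the coupling needed for error $O(n^{-1/2})$ |
|---|---|---|---|
| balanced or excitatory | any $s$ | $k^{-1}$ | $n^{1/2}$ |
| all | $s=2$ | $(k\log n)^{-1}$ | $n^{1/2}$ |
| all | $s=3$ | $(k\log n)^{-3/2}$ | $n^{1/3}$ |
| all | $s\ge4$ | $k^{-2}$ | $n^{1/4}$ |

The last column needs no restriction on $n$. Indeed, $\mathcal R=O(n^{-1/2})$ holds exactly when $n/k^s$ and $n/k^4$ are bounded, and (c) applies in that range.

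### A network that attains the bound

Divide the units into groups $\ell=1,\dots,N$ with means $m_\ell$. A unit $i$ of group $\ell$ obeys
$$
dx_i=\big(f(x_i,t)+\kappa_\ell(m_\ell-x_i)+\gamma(y-m_\ell)\big)dt+\sigma\,dW_i,
\qquad y=\sum_\ell\lambda_\ell m_\ell, \tag{2}
$$
where $\sum_\ell\lambda_\ell=1$. The coupling is linear and vanishes when all states agree, so (2) has the form (1). It is a variant of the quorum-sensing network of [1], with a common signal $y$ that has weights of both signs.

For $s\ge4$, two groups of nearly equal sizes $n_1,n_2$ suffice:
$$
y=2m_2-m_1,\qquad \kappa_\ell=\Big(1-\frac1{n_\ell}\Big)\frac{\ell k}8,\qquad\gamma=\frac k{36}. \tag{3}
$$
To leading order, the first group has twice the variance of the second and hence twice the bias, so the biases cancel in $y$. For $s=2,3$ we use a logarithmic number of groups, with weights given in **Methods**.

### Nonlinear readouts

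The logarithmic obstruction persists if the spatial mean is replaced by an arbitrary decoder that samples every unit at the time scale of the coupling.

**Theorem 2.** *Let the network satisfy (A1) and let $T\ge1$. Let $\hat x$ be any measurable function of the states $X(T-r/\lceil k\rceil)$, for integers $0\le r\le T\lceil k\rceil$. Then for some $f$ satisfying (A2) and (A3),*
$$
\mathbb P\Big(|\hat x-\xi(T)|\ge C^{-1}\big(k\log(nk)\big)^{-s/2}\Big)\ge\frac14,
$$
*where $C=C(d,s,\sigma,H)$.*

Thus, for $s=2,3$ and $k^{s+1}\le n\le k^\alpha$, no network with any such decoder improves on the order achieved by the plain spatial mean of (2).

### Networks of noisy FitzHugh-Nagumo oscillators

The main example of [1] is a network of FitzHugh-Nagumo (FN) oscillators, with noise and coupling in the voltage only:
$$
dv_i=\big(c(v_i-\tfrac13v_i^3+w_i+I)-(Lv)_i\big)dt+\sigma\,dW_i,\qquad
dw_i=-\tfrac1c(v_i-a+bw_i)\,dt. \tag{4}
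$$
This system does not satisfy (A2) or (A3), but the improvement survives. Fix $a,b,I$, and $c,\sigma>0$. Fix also a common initial point, and let $\xi$ be the noise-free voltage from that point.

**Theorem 3.** *Let $k=n^{1/\alpha}$ with $\alpha>2$ fixed, and let $n\to\infty$. The following hold at each fixed time $t$.*

*(a) With the coupling (2)–(3), $v^\bullet(t)-\xi(t)=O(n^{-1/2}+k^{-2})$ in probability.*

*(b) With all-to-all weights $k/(2n)$, $k\,(v^\bullet(t)-\xi(t))$ converges in probability to a deterministic limit $U(t)$. The function $U$ vanishes identically only if $\xi$ does.*

At $k=n^{1/4}$, the two-group network therefore obeys the square-root law, while the all-to-all network has an error of order $n^{-1/4}$.

## Discussion

In the linear theory, imbalance is only a cost [4, 5]. That cost is present here: the noise driving $y$ in (3) is about $\sqrt{10}$ times the noise driving a balanced mean. For smooth nonlinear dynamics, this constant factor buys a whole power of $k$ in the bias.

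The authors of [1] ask whether meaningful ensemble measurements presuppose a synchronizing mechanism. Theorem 1(a) gives one precise answer in their model. At bounded coupling strength, the worst-case error of the mean stays bounded away from zero, whatever the size and wiring of the network.

Our results have three limitations. First, the improvement concerns the mean, since single units still fluctuate on the scale $k^{-1/2}$. Second, the lower bounds of Theorems 1 and 2 are worst-case statements that use time-dependent dynamics, as the model of [1] permits. We do not claim that $k^{-2}$ is optimal for one fixed autonomous system such as (4). Third, for $s=2,3$ and $n$ larger than every power of $k$, the lower bound remains valid but we have not determined the optimal rate.

## Methods

Constants $C$ depend only on $d,s,\sigma,H$ and may change from line to line. Dividing the states by $\sigma$ changes the bounds in (A2) only by constant factors, so we take $\sigma=1$ in the proofs of Theorems 1 and 2.

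### Proof of the lower bounds

**Test dynamics.** Write $\mathcal E=\mathcal E(L,T)$. For $\omega\ge1$, put $\varepsilon=\min(H,\frac1{100})\,\omega^{-s}$ and consider
$$
f(x,t)=-2x+\chi(t)\,g(x^{(1)})\,e_1 .
$$
Here $x^{(1)}$ is the first coordinate, $\chi$ is the indicator of a subset of $[T-1,T]$, and $g(x)$ is $\pm\varepsilon\cos\omega x$ or $\varepsilon(1-\cos\omega x)$. All these dynamics satisfy (A2) and (A3).

If $g=\pm\varepsilon\cos\omega x$, then $|\xi^{(1)}|\le\varepsilon/2$, so $\cos\omega\xi^{(1)}\ge1/2$. Hence
$$
\pm\xi^{(1)}(T)\ge\frac{\varepsilon e^{-2}}6\ge\frac\varepsilon{45}\qquad\text{whenever }\int\chi\ge\frac13. \tag{5}
$$

Let $A=L+2\,\mathrm{Id}$. Its absolute row and column sums are at most $2k$. Let $S$ index the $n$ first coordinates in $X$, and put $p(u)=\frac1ne^{-uA^T}1_S$. Variation of constants gives
$$
(x^\bullet)^{(1)}(T)=\int_0^T\chi(t)\sum_{j\in S}p_j(T-t)\,g(X_j(t))\,dt+\int_0^Tp(T-t)^TdW(t). \tag{6}
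$$
Since $L1_S=0$, we have $\sum_{j\in S}p_j(u)=e^{-2u}$.

**The term $n^{-1/2}$.** Taking $\chi=0$ in (6) gives $\mathcal E^2\ge\int_0^1|p|^2$. By Cauchy-Schwarz,
$$
\sqrt n\,\mathcal E\ge\int_0^1\sum_{j\in S}|p_j(u)|\,du\ge\int_0^1e^{-2u}du. \tag{7}
$$

**Recent noise cannot be removed.** Put $\delta=1/(8k)$. For $0\le u\le\delta$, the absolute row and column sums of $e^{-uA}-\mathrm{Id}$ are at most $e^{1/4}-1<0.285$.

For $t\ge\delta$, variation of constants on $[t-\delta,t]$ writes $X_j(t)$ as a sum of three terms. The first is determined at time $t-\delta$. The second is a centered Gaussian variable independent of the first, with variance at least $0.715^2\delta\ge1/(16k)$. The third comes from $g$ and has modulus at most $1.285\cdot2\varepsilon\delta\le\varepsilon/k$. Therefore
$$
|\mathbb E\cos\omega X_j(t)|\le e^{-\omega^2/(32k)}+\frac{\omega\varepsilon}k. \tag{8}
$$

**The terms $k^{-2}$ and $k^{-1}$.** Take $\omega=1$ and $g=\varepsilon(1-\cos x)$, so that $\xi=0$. By (8), for $t\ge\delta$,
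$$
\mathbb E\,g(X_j(t))\ge\varepsilon\Big(\frac1{33k}-\frac1{100k}\Big)\ge\frac\varepsilon{50k}.
$$
In any network, the column bound above gives $p_j(u)\ge0$ for $j\in S$ and $u\le\delta$. With $\chi=1_{[T-\delta,T]}$, equation (6) yields
$$
\mathcal E\ge\frac\varepsilon{50k}\int_0^\delta e^{-2u}du\ge\frac1{Ck^2}.
$$
In a balanced network, $L^T1_S=0$ and so $p(u)=e^{-2u}1_S/n$. In an excitatory network, $e^{-uA}$ has nonnegative entries. In both cases $p(u)\ge0$ for all $u\ge0$, and $\chi=1_{[T-1/2,T]}$ gives $\mathcal E\ge1/(Ck)$. Together with (7), this proves Theorem 1(b).

**The logarithmic term for $n\le k^{2s+1}$.** Take $g=\varepsilon\cos\omega x$, $\chi=1_{[T-1/2,T]}$ and $\omega^2=32k\log(2+n/k^s)$. Take expectations in (6), and use (5), (8) and the first inequality of (7):
$$
\frac\varepsilon{45}\le\mathcal E+\big|\mathbb E(x^\bullet)^{(1)}(T)\big|
\le\mathcal E\Big(1+\sqrt n\,\varepsilon\,e^{-\omega^2/(32k)}+\frac{\sqrt n\,\omega\varepsilon^2}k\Big).
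$$
Since $\omega^2\ge k$, the second term in parentheses is at most $\sqrt{n/k^s}/(2+n/k^s)\le1$. The third is at most $\sqrt n\,k^{-s-1/2}\le1$. Hence $\mathcal E\ge\varepsilon/135$, which is the required bound.

**The logarithmic term for $n>k^{2s+1}$.** Here $n/k^s\ge\sqrt n$ and $nk\le n^2$, so $\log(nk)\le4\log(2+n/k^s)$. Theorem 2 with $\hat x=x^\bullet(T)$ gives the required bound. To finish Theorem 1(a), it remains to prove Theorem 2.

### Proof of the bound for nonlinear readouts

We use Le Cam's two-point method, with the dynamics $g=\pm\varepsilon\cos\omega x$ and
$$
\omega^2=64k\log(32nk).
$$
Divide $[T-1,T]$ into $\lceil k\rceil$ equal blocks, and let $\chi$ be the indicator of the union of their middle thirds. Let $\Psi$ be the indicator of the event $\hat x^{(1)}>0$.

We interpolate between the two dynamics by auxiliary systems. In these, the nonlinear drift of coordinate $j\in S$ during block $r$ is $\chi(t)\,\varepsilon\cos(\omega X_j+\theta_{jr})$. Setting all phases to $0$ gives the plus sign, and setting all to $\pi$ gives the minus sign.

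**Lemma 1.** *Whatever the other phases, changing one phase from $0$ to $\pi$ changes $\mathbb E\Psi$ by at most $8e^{-\omega^2/(64k)}$.*

*Proof.* Let $X^\mu$ be the solution with $\theta_{jr}=\omega\mu$, and put $\Phi(\mu)=\mathbb E\Psi(X^\mu)$. This function has period $2\pi/\omega$. We show that it is also the Gaussian convolution of a bounded function.

Let $\psi(t)$ equal $1$ on the middle third of block $r$, vanish outside that block, and interpolate linearly on the other two thirds. Put $Y=X^\mu+\mu\psi e_j$. Then $Y=X^\mu$ at every sampling time. Substitution shows that $Y$ solves the equation of $X^0$ with the additional drift $\mu u(t)$, where
$$
u=\dot\psi\,e_j+\psi\,Ae_j .
$$
This drift is deterministic. Since $|Ae_j|\le2k$,
$$
0<V:=\int|u|^2dt\le12\lceil k\rceil+\frac{8k^2}{\lceil k\rceil}\le32k.
$$
The solution of a Lipschitz equation with additive noise is a measurable function of the driving path. The Cameron-Martin formula [15] therefore gives
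$$
\Phi(\mu)=\mathbb E\big[\Psi(X^0)\,e^{\mu Z-\mu^2V/2}\big],\qquad Z=\int u^TdW\sim\mathcal N(0,V).
$$
With $\beta(z)=\mathbb E[\Psi(X^0)\mid Z=Vz]\in[0,1]$, this becomes
$$
\Phi(\mu)=\int\beta(\mu+z)\sqrt{V/2\pi}\;e^{-Vz^2/2}\,dz.
$$

The $m$-th Fourier coefficient $\Phi_m$ is the limit, as $R\to\infty$, of the average of $\Phi(\mu)e^{-im\omega\mu}$ over $[-R,R]$. The corresponding average of $\beta(\mu+z)e^{-im\omega\mu}$ equals $e^{im\omega z}b_R+O(|z|/R)$, where $b_R$ does not depend on $z$ and $|b_R|\le1$. Integrating in $z$ gives
$$
|\Phi_m|\le e^{-m^2\omega^2/(2V)}\le q^{|m|},\qquad q=e^{-\omega^2/(64k)}\le\tfrac12.
$$
Hence $|\Phi(\pi/\omega)-\Phi(0)|\le2\sum_{m\ne0}|\Phi_m|\le8q$. ∎

There are at most $2nk$ phases. Changing them one at a time gives $|\mathbb E_+\Psi-\mathbb E_-\Psi|\le1/2$, and so
$$
\mathbb P_+(\hat x^{(1)}\le0)+\mathbb P_-(\hat x^{(1)}>0)\ge\tfrac12 .
$$
By (5), for one of the two signs the error is at least $\varepsilon/45$ with probability at least $1/4$. Since $\log(32nk)\le6\log(nk)$, Theorem 2 follows. ∎

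### Proof of the upper bound

The class of dynamics shrinks as $s$ grows, so it suffices to treat $s\in\{2,3,4\}$.

**The weights.** We need a signed combination of Gaussian densities that is much narrower than any of them. Let $\varphi_\ell$ be the density of $\mathcal N(0,\ell^{-1}\mathrm{Id})$ on $\mathbb R^d$.

**Lemma 2.** *Let $M\ge1$ be an integer and $N=2+2(d+2)(M-1)$. There are real weights with $\sum_{\ell=1}^N\lambda_\ell=1$ and $G:=\sum_\ell|\lambda_\ell|\le e^{CM}$ such that $Q=\sum_\ell\lambda_\ell\varphi_\ell$ has vanishing moments of orders $1,2,3$, and*
$$
\int|z|^s\,|Q(z)|\,dz\le CM^{-s}.
$$
*For $M=1$, the weights are $(-1,2)$.*

*Proof.* We use a kernel of Jackson's type. Write $u=e^{-|z|^2/2}=\cos^2\theta$ with $0\le\theta<\pi/2$, and put
$$
F(u)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2=\frac{1-T_M(2u-1)}{2M^2(1-u)},\qquad q(z)=u\,F(u)^{d+2},
$$
where $T_M$ is the Chebyshev polynomial.

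Since $\cos^2\theta\le e^{-\theta^2}$, we have $\theta\le|z|$. Thus $F\ge\sin^21$ for $|z|\le1/M$, and $\int q\ge M^{-d}/C$. Since $1-u\ge\frac13\min(|z|^2,1)$, we also have
$$
0\le F\le\min\Big(1,\frac3{M^2\min(|z|^2,1)}\Big).
$$
Split the integral at $|z|=1/M$ and $|z|=1$, and use $2(d+2)>d+s$. This gives $\int|z|^sq\le CM^{-d-s}$. The probability density $q_0=q/\int q$ therefore has $s$-th absolute moment at most $CM^{-s}$.

As a function of $u$, $q$ is a polynomial of degree $N/2$, without constant term and bounded by $1$ on $[0,1]$. Its coefficients in the basis $T_j(2u-1)$ have modulus at most $2$. The monomial coefficients of $T_j(2u-1)$ have absolute sum $|T_j(-3)|\le6^j$. Since $u^\ell=(2\pi/\ell)^{d/2}\varphi_\ell$, it follows that $q_0$ is a combination of $\varphi_1,\dots,\varphi_{N/2}$ with absolute coefficient sum at most $e^{CM}$.

Finally, set $Q(z)=2\cdot2^{d/2}q_0(\sqrt2z)-q_0(z)$. The dilation sends $\varphi_\ell$ to $\varphi_{2\ell}$ and halves second moments, so the second moments of $Q$ vanish. Its odd moments vanish by symmetry. ∎

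**The network.** In (2), use these weights and groups whose sizes $n_\ell$ differ by at most one. Put
$$
\kappa=\frac k{4N},\qquad\kappa_\ell=\Big(1-\frac1{n_\ell}\Big)\ell\kappa,\qquad\gamma=\frac k{6NG}.
$$
For $M=1$ this is (3). Assume for now that $\min(n,k)\ge e^{C_1M}$, with $C_1$ large enough to ensure $n\ge2N$, $\kappa\ge24$ and $\gamma\ge12G$. Then $n_\ell\ge n/(2N)$ and $\kappa/2\le\kappa_\ell\le k/4$. The absolute row and column sums of $L$ are at most $k/2+\gamma(1+2NG)\le k$, so (A1) holds.

Put $\eta=n^{-1/2}+k^{-3/2}$ if $s=2$, and $\eta=n^{-1/2}+k^{-2}$ otherwise. We show that, for $C_1$ large enough,
$$
\mathcal E(L,T)\le C(kM)^{-s/2}+e^{C_1M}\eta. \tag{9}
$$

Below, $\Gamma$ denotes any quantity bounded by $e^{CM}$, and $\|u\|_q=\sup_{t\le T}(\mathbb E|u(t)|^q)^{1/q}$. These norms are finite because the drift is Lipschitz. No constant depends on $T$. We omit the time argument of $f$. Let $\bar f_\ell$ and $B_\ell$ be the averages of $f(x_i)$ and $W_i$ over group $\ell$, and let $B=\sum_\ell\lambda_\ell B_\ell$.

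**Step 1: each group is nearly Gaussian.** For $i$ in group $\ell$, the deviation $z_i=x_i-m_\ell$ satisfies
$$
dz_i=\big(-\kappa_\ell z_i+f(x_i)-\bar f_\ell\big)dt+dW_i-dB_\ell .
$$
Compare it with $\zeta_i(t)=\int_0^te^{-\kappa_\ell(t-u)}d(W_i-B_\ell)(u)$. This is a centered Gaussian vector with covariance
$$
\frac{1-e^{-2\kappa_\ell t}}{2\ell\kappa}\,\mathrm{Id}. \tag{10}
$$
By (A3), $\|z_i-\zeta_i\|_8\le(6/\kappa_\ell)\max_j\|z_j\|_8$, and $6/\kappa_\ell\le1/2$. Hence
$$
\|z_i\|_8+\|\zeta_i\|_8\le\Gamma k^{-1/2},\qquad\|z_i-\zeta_i\|_8\le\Gamma k^{-3/2}. \tag{11}
$$

**Step 2: the group means follow $y$.** Put $\Delta(m,z)=f(m+z)-f(m)-Df(m)z$. The $z_i$ of a group sum to zero, so
$$
r_\ell:=\bar f_\ell-f(m_\ell)=\frac1{n_\ell}\sum_{i\in\text{group }\ell}\Delta(m_\ell,z_i),\qquad\|r_\ell\|_4\le\Gamma/k .
$$
Summing (2) with the weights $\lambda_\ell/n_\ell$ cancels the coupling and gives $dy=\sum_\ell\lambda_\ell\bar f_\ell\,dt+dB$. Thus $\nu_\ell=m_\ell-y$ satisfies
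$$
d\nu_\ell=\Big(-\gamma\nu_\ell+\sum_{\ell'}\lambda_{\ell'}(\bar f_\ell-\bar f_{\ell'})\Big)dt+dB_\ell-dB .
$$
It follows that
$$
\|\nu_\ell\|_4\le\frac G\gamma\Big(6\max_{\ell'}\|\nu_{\ell'}\|_4+\frac\Gamma k\Big)+\frac\Gamma{\sqrt n}.
$$
Since $6G/\gamma\le1/2$, we obtain
$$
\|\nu_\ell\|_4\le\Gamma(k^{-2}+n^{-1/2}). \tag{12}
$$

**Step 3: a first bound on $y-\xi$.** Write
$$
dy=(f(y)+r)\,dt+dB,\qquad r=\sum_\ell\lambda_\ell\big(r_\ell+f(m_\ell)-f(y)\big).
$$
Let $P(t)=\int_0^te^{-(t-u)}dB(u)$, so that $\|P\|_4\le\Gamma/\sqrt n$. The process $w=y-\xi-P$ satisfies $\dot w=f(\xi+w)-f(\xi)$ up to a term of norm at most $4|P|+|r|$. Contraction gives
$$
|y(t)-\xi(t)|\le|P(t)|+\int_0^te^{-(t-u)}\big(4|P(u)|+|r(u)|\big)du. \tag{13}
$$
With Step 2, this yields
$$
\|y-\xi\|_4+\|m_\ell-\xi\|_4\le\Gamma(k^{-1}+n^{-1/2}). \tag{14}
$$
So far the moment conditions on $Q$ have not been used. With a single group, (14) is the all-to-all bound of [1].

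**Step 4: cancellation of the bias.** Assumption (A2) gives
$$
|\Delta(m,z)-\Delta(m,z')|\le H(|z|+|z'|)\,|z-z'|, \tag{15}
$$
$$
|\Delta(m,z)-\Delta(m',z)|\le
\begin{cases}2H|m-m'|\,|z|,&s=2,\\ H|m-m'|\,|z|^2,&s\ge3.\end{cases}
$$
By (11), (14) and Hölder's inequality,
$$
\|\Delta(m_\ell,z_i)-\Delta(\xi,\zeta_i)\|_2\le\Gamma\eta .
$$

Next we replace the group average of $\Delta(\xi,\zeta_i)$ by its expectation. At a fixed time, the $\zeta_i$ of a group are obtained by subtracting the average from independent Gaussian vectors with covariance at most $\mathrm{Id}$. The map $\Delta(\xi,\cdot)$ is deterministic and $6$-Lipschitz. The group average is therefore a $6/\sqrt{n_\ell}$-Lipschitz function of these vectors. By the Gaussian Poincaré inequality [15], each of its coordinates has variance at most $36/n_\ell$. The replacement thus costs at most $\Gamma/\sqrt n$ in $L^2$.

Let $Z$ be a standard Gaussian vector. By (10) and (15),
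$$
\big|\mathbb E\Delta(\xi,\zeta_i(t))-\mathbb E\Delta(\xi,Z/\sqrt{2\ell\kappa})\big|\le\Gamma e^{-\kappa t}/k .
$$
Combining these estimates with (12) gives
$$
\Big(\mathbb E\Big|r(t)-\int\Delta\big(\xi(t),z/\sqrt{2\kappa}\big)Q(z)\,dz\Big|^2\Big)^{1/2}\le\Gamma\eta+\frac{\Gamma e^{-\kappa t}}k. \tag{16}
$$

By Taylor's formula, $\Delta(\xi,z)$ is a sum of homogeneous polynomials of degrees $2,\dots,s-1$ (none if $s=2$) and a remainder of norm at most $H|z|^s$. By Lemma 2, the polynomials contribute nothing to the integral in (16). The remainder contributes at most $C\kappa^{-s/2}M^{-s}\le C(kM)^{-s/2}$.

Now insert (16) into (13). The transient term has time integral at most $\Gamma/k^2$. Finally, $x^\bullet-y=\sum_\ell(n_\ell/n)\nu_\ell$ is bounded by (12). This proves (9).

**Step 5: the number of groups.** If $\min(n,k)<e^{C_1}$, take $L=0$. The error is then bounded, by (13) applied to each unit, while $\mathcal R$ is bounded below.

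Otherwise $M=1$ is admissible, and (9) settles the case $s=4$. For $s=2,3$, put
$$
\Lambda=\min(n/k^s,\,k),\qquad M=\max\Big(1,\Big\lfloor\frac{\log\Lambda}{2C_1+4}\Big\rfloor\Big),
$$
so that $M\ge\log(2+\Lambda)/C$. If $M>1$, then $e^{C_1M}M^{3/2}\le\sqrt\Lambda$. Hence $M$ is admissible, and since $\eta\le2k^{-s/2}\Lambda^{-1/2}$, we get $e^{C_1M}\eta\le2(kM)^{-s/2}$. Whether or not $M>1$, (9) therefore gives
$$
\mathcal E(L,T)\le C\Big(n^{-1/2}+\big(k\log(2+\Lambda)\big)^{-s/2}\Big).
$$
When $n\le k^\alpha$, we have $\log(2+n/k^s)\le\alpha\log(2+\Lambda)$. This proves Theorem 1(c). ∎

### FN oscillators

Fix a horizon $T$. Constants may now depend on $T$, the parameters of (4) and the initial point.

**Reduction to the voltage.** Solving the linear equation for $w_i$ gives $cw_i=J+\mathcal Mv_i$. Here $J(t)$ is deterministic and common to all units, and
$$
\mathcal Mv(t)=-\int_0^te^{-b(t-u)/c}\,v(u)\,du .
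$$
The voltages thus obey (2) with $f(v,t)=c(v-v^3/3+I)+J(t)$ and the additional drift $\mathcal Mv_i$. Modify $f$ outside $|v|\le1+\max_{[0,T]}|\xi|$ so that its first four derivatives in $v$ are bounded. We first treat this modified system.

**Two groups.** The operator $\mathcal M$ is linear and commutes with averaging over units. It therefore only adds the terms $\mathcal Mz_i$, $\mathcal M\nu_\ell$ and $\mathcal M(y-\xi)$ to the equations for $z_i$, $\nu_\ell$ and $y-\xi$. Since $\|\mathcal Mu\|_q\le C\|u\|_q$, the first two are absorbed for large $k$, together with the Lipschitz terms in Steps 1 and 2. In Step 3, Gronwall's inequality replaces (13) by
$$
\sup_{[0,T]}|y-\xi|\le C\Big(\sup_{[0,T]}|B|+\int_0^T|r|\,dt\Big). \tag{17}
$$
Contraction was used nowhere else. Step 4 with $M=1$ and $s=4$ gives $\|v^\bullet-\xi\|_2\le C(n^{-1/2}+k^{-2})$.

**All-to-all coupling.** This is the case of one group, with $y=v^\bullet$, $Q=\varphi_1$, $\kappa_1=k/2$ and $\kappa=\kappa_1/(1-1/n)$. Since $f''(\xi)=-2c\xi$ and $n^{-1/2}=o(1/k)$, estimate (16) with $\sigma$ restored gives
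$$
\mathbb E\int_0^T|k\,r+c\sigma^2\xi|\,dt\to0 .
$$
By (14), $f(y)-f(\xi)=f'(\xi)(y-\xi)+O(k^{-2})$ in $L^2$. Also $k\sup_{[0,T]}|B|\to0$ in probability. Gronwall's inequality now shows that $k(y-\xi)$ converges in probability, uniformly on $[0,T]$, to the solution of
$$
\dot U=c(1-\xi^2)U+\mathcal MU-c\sigma^2\xi,\qquad U(0)=0 .
$$
If $U\equiv0$, this equation forces $\xi\equiv0$.

**Removing the modification.** Let $\zeta^*$ and $B^*$ be the maxima of $|\zeta_i(t)|$ and $|B_\ell(t)|$ over all indices and all $t\le T$. Apply the inequalities of Steps 1 and 2 pathwise, with suprema over $[0,T]$ as norms. Integration by parts bounds $|\int_0^te^{-\gamma(t-u)}dB_\ell|$ by $2B^*$. For large $k$ and both networks, we obtain
$$
|z_i|\le C\zeta^*,\qquad|r_\ell|\le C(\zeta^*)^2,\qquad|\nu_\ell|\le C\big((\zeta^*)^2+B^*\big).
$$
Then (17) gives
$$
\max_i\sup_{[0,T]}|v_i-\xi|\le C\big(\zeta^*+(\zeta^*)^2+B^*\big).
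$$
Each $B_\ell$ is a Wiener process of variance $t/n_\ell$, so $B^*\to0$ in probability. To bound $\zeta^*$, cover $[0,T]$ by $O(k)$ intervals of length $1/k$. On each, apply the reflection principle to the Gaussian martingale $e^{\kappa_\ell t}\zeta_i(t)$. For any fixed $\delta>0$, a union bound gives
$$
\mathbb P(\zeta^*>\delta)\le Cnk\,e^{-k\delta^2/C}\to0 .
$$
With probability tending to one, no unit therefore reaches the region where $f$ was modified. On that event the modified system coincides with (4) on $[0,T]$. This proves Theorem 3. ∎
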